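# Asymptotically Efficient Estimation of the Equilibrium Density and Its Derivatives for Langevin Dynamics with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Langevin equation with inertia is observed continuously in equilibrium. The density of some of its coordinates, or a derivative of this density, is to be estimated in $L^2$. The memory kernel is completely monotone and decays exponentially, and the spectral density of the random force behaves like $c|\omega|^{-b}$, $0\le b\le 2$. The potential need not be convex; it has a bounded Hölder Hessian and satisfies a Poincaré inequality. We find the minimax rate over Sobolev balls of order at least three that exceed the order of the estimated derivative by at least two. When this rate is slower than $1/T$, we also find the exact constant, in the limit where the bounds on the potential are relaxed. Both are attained by a kernel-type estimator which weights the path by the power $2+b$ of its speed. Ordinary kernel estimators lose a power of $T$, except possibly for a one-dimensional density itself. In one dimension, the first derivative can be estimated at the parametric rate if and only if the random force has finite variance.

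**AMS Subject Classification:** 62M09, 62G07, 62G20, 60H10.

**Key words:** generalized Langevin equation, invariant density, derivative estimation, asymptotic efficiency, Pinsker's constant.

## 1. Introduction

We study a system with positions $X_t\in\mathbb R^N$ and velocities $V_t$ which obeys the generalized Langevin equation

$$dX_t=V_t\,dt,\qquad dV_t=\Big[S(X_t)-\gamma V_t-\int_0^tM(t-u)V_u\,du\Big]dt+d\Xi_t .\tag{1}$$

Here $S=\nabla\log F$, where $F$ is an unknown positive probability density. The masses and the temperature equal one. The friction consists of a constant $\gamma\ge0$ and a memory kernel

$$M(t)=\int e^{-rt}m(dr),\qquad \kappa=\int r^{-1}m(dr)<\infty,\tag{2}$$

where $m$ is a measure on $[r_0,\infty)$ with $r_0>0$.

The process $\Xi_t=\int_0^t\xi_u\,du$ is the integral of the random force. The components of $\xi$ are independent, centred, stationary, possibly generalized Gaussian processes with covariance $2\gamma\delta(t)+M(|t|)$. We assume that the Fourier transform of this covariance satisfies

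$$s(\omega)=2\gamma+\int\frac{2r\,m(dr)}{r^2+\omega^2}\sim c|\omega|^{-b},\qquad|\omega|\to\infty,\tag{3}$$

for some $c>0$ and $b\in[0,2]$. The case $b=0$ occurs exactly when $\gamma>0$, and then $c=2\gamma$. If $\gamma=0$, a finite sum of exponentials gives $b=2$, and $m(dr)=r^{-b}dr$ gives any $b\in(0,2)$.

The initial position has density $F$, the initial velocity is standard normal, and $X_0,V_0,\xi$ are independent. The process $(X,V)$ is then stationary (see [21] and Lemma 1), but in general it is not Markov.

Let $Y_t$ consist of the first $d\le N$ coordinates of $X_t$, and let $f$ be its density. In molecular dynamics $-\log f$ is called the free energy profile. We wish to estimate $\nabla^lf$, $l\ge0$, from $X^T=\{X_t,\ 0\le t\le T\}$ as $T\to\infty$.

For a scalar diffusion without inertia this problem is well understood. The density can be estimated at the rate $\sqrt T$ [3, 14]. Dalalyan and Kutoyants [6] found the exact minimax risk for its derivative and showed that a kernel-type estimator attains it. An adaptive version for the drift is given in [5], and minimax rates in higher dimension in [1].

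Much less is known for other processes. Lucas [15] asked when the derivative can be estimated at the rate $\sqrt T$, and found that his sufficient conditions for kernel estimators are restrictive. Differentiable paths are usually regarded as the unfavourable case, since the kernel estimator then loses a logarithm already for the density [18]. For Markov systems with inertia, rates and limit laws for estimators of the joint density of position and velocity are obtained in [4, 8, 9]. Likelihood and histogram fits of the potential are compared in [17]. For first-order equations with fractional noise, upper bounds for kernel estimators are proved in [2]. We know of no exact minimax result for a system with inertia, and of no minimax rate for $f$ in the presence of a memory kernel.

Our starting point is that the occupation measure is the wrong object to smooth. For $d=1$ its density at $x$ is the sum of $|\dot Y_t|^{-1}$ over the times at which $Y_t=x$, and this sum is singular at every turning point of the path. In equilibrium the velocity is independent of the position. As in Rice's formula, the path may therefore be weighted by any normalized function of the velocity without creating bias. We show that the weight $|\dot Y_t|^{2+b}$ improves the rate and also gives the best possible constant.

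Section 2 contains a lower bound for all estimators, including those which know $\gamma$ and $m$ and use all $N$ coordinates. In Section 3 this bound is attained by an explicit estimator which uses only $Y$ and depends on the friction only through $b$ and $c$. Section 4 shows that ordinary kernel estimators are slower. Section 5 gives an answer to the question of [15] for smooth mixing processes that does not rely on equation (1). Section 6 contains remarks.

To state the results we need some notation. We write $\varphi_f(\lambda)=\int e^{i\lambda\cdot x}f(x)\,dx$, so that $\|\nabla^lf\|_2^2=(2\pi)^{-d}\int|\lambda|^{2l}|\varphi_f|^2d\lambda$. The risk of an estimator $\vartheta_T$ is

$$R_T(\vartheta_T,F)=\mathbf E_F\|\vartheta_T-\nabla^lf\|_2^2 .$$

Fix $R>0$ and integers $k\ge2$, $l\ge0$ with $J=k+l\ge3$. The parameter space $\Sigma_L$ consists of the densities $F$ which satisfy the following three conditions.

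1. The force is continuously differentiable, and for all $x,x'$
$$|\nabla S(x)|\le L,\qquad|\nabla S(x)-\nabla S(x')|\le L|x-x'|^{1/2}.\tag{4}$$
2. For every smooth $w$,
$$\mathbf{Var}_F(w)\le L\int|\nabla w|^2F\,dx.\tag{5}$$
3. The marginal density satisfies
$$\|\nabla^{J}f\|_2^2\le R.\tag{6}$$

Conditions (4) and (5) play the part of the ergodicity conditions in [6]. They also bound all moments of $S$ under $F$ in terms of $L$ and $N$. Indeed, $F$ has exponential tails by (5), and integration by parts gives $\int|S|^{2q}F\le C_qL\int|S|^{2q-2}F$.

Let $\mu_a=\mathbf E|Z|^a$ for a standard normal variable $Z$, and let $A_d$ be $(2\pi)^{-d}$ times the area of the unit sphere in $\mathbb R^d$. Put

$$\tau=2l+d-2-b,\qquad\sigma^2=c/\mu_b .$$

The cut-off frequency is

$$\alpha=\Big(\frac{RT(k+\tau)(2k+\tau)}{kA_d\sigma^2}\Big)^{1/(2k+\tau)}\ \text{ if }\tau>0,\qquad\alpha=T^{1/(2k)}\ \text{ if }\tau\le0,\tag{7}$$

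and the minimax risk will be described by

$$r_T=\begin{cases}\dfrac{2k+\tau}{\tau}\,R^{\tau/(2k+\tau)}\Big(\dfrac{kA_d\sigma^2}{(k+\tau)(2k+\tau)T}\Big)^{2k/(2k+\tau)},&\tau>0,\\[3mm]\dfrac{A_d\sigma^2}{2k}\,\dfrac{\log T}{T},&\tau=0,\\[3mm]1/T,&\tau<0.\end{cases}\tag{8}$$

We prove that, for $\tau\ge0$,

$$\lim_{L\to\infty}\liminf_{T\to\infty}\inf_{\vartheta_T}\sup_{F\in\Sigma_L}\frac{R_T(\vartheta_T,F)}{r_T}=\lim_{L\to\infty}\limsup_{T\to\infty}\inf_{\vartheta_T}\sup_{F\in\Sigma_L}\frac{R_T(\vartheta_T,F)}{r_T}=1 .$$

For $\tau<0$ and large $L$, the minimax risk is of order $1/T$.

Consider for example $d=l=1$. The minimax risk is of order $T^{-2k/(2k+1-b)}$ for $b<1$, of order $T^{-1}\log T$ for $b=1$, and of order $T^{-1}$ for $b>1$. Under (3), the last case means that $\xi_t$ has finite variance. No ordinary kernel estimator does better than $T^{-2k/(2k+2)}$, whatever the value of $b$. For $\gamma=2$, formula (8) reduces to the constant of [6].

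The minimax scheme is that of Pinsker [16], with the van Trees inequality used as in [6, 10]. The mixing estimate of Lemma 4 adapts the hypocoercivity method of [11, 19], which was applied to finitely many memory modes in [22]. The main new steps are the choice of the weight and the matching bounds of Lemmas 2 and 5.

Throughout, $T\ge1$, and $C$ denotes constants which do not depend on $T$, on the frequency $\lambda$, or on $F\in\Sigma_L$.

## 2. Lower Bound

In this section the infimum is taken over all estimators based on $X^T$. They may depend on $\gamma$ and $m$.

**THEOREM 1.** *Assume* (2) *and* (3), *and let $k\ge2$, $k+l\ge3$. If $\tau\ge0$, then*

$$\lim_{L\to\infty}\liminf_{T\to\infty}\ \inf_{\vartheta_T}\sup_{F\in\Sigma_L}r_T^{-1}R_T(\vartheta_T,F)\ge1 .$$

*If $\tau<0$, the lower limit in $T$ is positive for all sufficiently large $L$.*

*Proof.* We first describe the process. Suppose that $m=\sum_jg_j^2\delta_{r_j}$ has finite support. Introduce auxiliary variables $z_j\in\mathbb R^N$, with independent standard normal initial values, and consider

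$$\begin{aligned}dV&=\Big(S(X)-\gamma V+\sum_jg_jz_j\Big)dt+\sqrt{2\gamma}\,dW_0,\\ dz_j&=-(r_jz_j+g_jV)\,dt+\sqrt{2r_j}\,dW_j ,\end{aligned}\tag{9}$$

with independent Wiener processes $W_j$. Solving for $z_j$ gives back (1). Write $\nabla_j,\Delta_j$ for the derivatives in $z_j$, and $\zeta=\sum_jg_jz_j$. The generator of $(X,V,z)$ is

$$\begin{aligned}\mathcal L={}&v\cdot\nabla_x+(S+\zeta)\cdot\nabla_v-\sum_jg_j\,v\cdot\nabla_j\\&+\gamma(\Delta_v-v\cdot\nabla_v)+\sum_jr_j(\Delta_j-z_j\cdot\nabla_j).\end{aligned}\tag{10}$$

Let $\pi$ be the product of $F(x)dx$ and the standard normal laws in $v$ and $z$. The first line of (10) is antisymmetric in $L^2(\pi)$. The second is symmetric, with Dirichlet form

$$\mathcal E(w)=\gamma\|\nabla_vw\|^2+\sum_jr_j\|\nabla_jw\|^2,$$

where $\|\cdot\|$ is the norm of $L^2(\pi)$. In particular, $\pi$ is invariant.

**LEMMA 1.** *If $S$ is Lipschitz, then $(X,V)$ is stationary. On every interval $[0,T]$ it is the limit in law of solutions of* (1) *with data $(F_i,m_i)$ having the following properties.*

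*The forces $S_i$ have bounded derivatives of all orders, they satisfy* (4) *if $S$ does, and $F_i/F\to1$ uniformly. The measures $m_i$ have finite support in $[r_0,\infty)$, $s_i\to s$ boundedly, and*

$$\int q(r)r^{-1}m_i(dr)\le\int q(r)r^{-1}m(dr)\tag{11}$$

*for every nondecreasing $q\ge0$, with equality for $q=1$.*

*Proof.* Convolve $\log F$ with a symmetric mollifier and normalize to obtain $F_i$. Take finite grids in $[r_0,\infty)$ which contain $r_0$ and become dense. Move the mass of $r^{-1}m(dr)$ to the nearest grid point on its left, and call the result $r^{-1}m_i(dr)$. The listed properties of $F_i$ and $m_i$ follow, and $S_i\to S$ uniformly.

The Gaussian processes $\Xi^i$ have converging covariances and satisfy $\mathbf E|\Xi^i_t-\Xi^i_u|^2\le C|t-u|$. Hence they converge in law to $\Xi$ in $C[0,T]$. The integrated form of (1) is

$$V_t=V_0+\int_0^tS(X_u)\,du-\int_0^t\big(\gamma+M_1(t-u)\big)V_u\,du+\Xi_t,\tag{12}$$

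where $M_1(t)=\int(1-e^{-rt})r^{-1}m(dr)\le\kappa$. The corresponding kernels for $m_i$ converge boundedly to $M_1$. Gronwall's inequality gives convergence of the solutions, and stationarity passes to the limit. □

For the lower bound we take $F$ to be the product of $f$ and a standard normal density on $\mathbb R^{N-d}$. The last $N-d$ coordinates are then independent of $Y$, and their law does not depend on $f$. We may therefore assume that $N=d$ and $F=f$.

**LEMMA 2.** *Let $S=\nabla\log f$ have bounded derivatives of all orders, and let $h\in C_c^\infty$ be real. The laws of $X^T$ for the densities proportional to $fe^{th}$ are equivalent, and the likelihood is smooth in $t$. Denote by $I_f(h)$ the Fisher information at $t=0$.*

*Now let $h=a(x)e^{-i\lambda\cdot x}$ with a fixed real $a\in C_c^\infty$, and put $I_f(h)=I_f(\mathrm{Re}\,h)+I_f(\mathrm{Im}\,h)$. Then $I_f(h)\le CT|\lambda|^4$ for $|\lambda|\ge1$ and all such $f$. Moreover, as $T,|\lambda|\to\infty$,*

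$$I_f(h)\le\sigma^{-2}T|\lambda|^{2+b}\Big(\int a^2f\,dx+o(1)\Big),\tag{13}$$

*uniformly over those $f$ which satisfy* (4) *and* (5).

*Proof.* Identify a Cameron–Martin shift $\int_0^\cdot y$ of $\Xi$ on $[0,T]$ with its derivative $y$. The norm of the Cameron–Martin space $\mathcal H$ is given by

$$\|y\|_T^2=\min\frac1{2\pi}\int\frac{|\hat y(\omega)|^2}{s(\omega)}\,d\omega,$$

where the minimum is over the extensions of $y$ to $\mathbb R$. By (3), $H^1(0,T)\subset\mathcal H\subset L^2(0,T)$ with continuous embeddings.

We use the Ramer–Kusuoka theorem [20, Chapter 3]. Let $u$ be an $\mathcal H$-valued functional of $\Xi$ which is continuously differentiable along $\mathcal H$, with Hilbert–Schmidt derivative $Du$. Suppose that $\Xi\mapsto\Xi-\int_0^\cdot u$ is bijective and that $I-Du$ is invertible. Then $\Xi-\int_0^\cdot u$ has the original law of $\Xi$ under the density

$$|\det\nolimits_2(I-Du)|\exp\big(\delta u-\tfrac12\|u\|_T^2\big).$$

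Here $\delta$ is the Gaussian divergence and $\det_2$ is the Carleman–Fredholm determinant.

Fix $(X_0,V_0)$ and take $u=t\nabla h(X)$. The map is bijective because (12) is uniquely solvable for both $S$ and $S+t\nabla h$. We have $Du[y]=t\nabla^2h(X)X'[y]$, where $X'[y]$ solves the linearized equation with forcing $y$. The operator $y\mapsto X'[y]$ is bounded from $L^2$ to $H^2$. The embedding $H^2\subset H^1$ is Hilbert–Schmidt, and multiplication by $\nabla^2h(X)\in C^1$ is bounded on $H^1$. All these operators depend continuously on the path, so $u$ has the required regularity.

An eigenvector of $Du$ with nonzero eigenvalue would give a nonzero solution of a homogeneous linear Volterra equation. Hence $Du$ has spectrum $\{0\}$. It follows that $\det_2(I-Du)=1$ and $\mathbf E(\delta u)^2=\mathbf E\|u\|_T^2+\mathbf E\,\mathrm{tr}(Du)^2=\mathbf E\|u\|_T^2$. The log-likelihood ratio is therefore

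$$th(X_0)-\log\int e^{th}f\,dx+t\,\delta\big(\nabla h(X)\big)-\frac{t^2}2\|\nabla h(X)\|_T^2,$$

and

$$I_f(h)=\mathbf{Var}_f(h)+\mathbf E\|\nabla h(X)\|_T^2 .$$

The last formula also holds for complex $h$.

Let $\nu$ be the spectral measure of the stationary process $\nabla h(X_t)$, which we extend to $t\in\mathbb R$. Multiply this process by a piecewise linear function $w_T$ equal to one on $[0,T]$ and to zero outside $[-1,T+1]$. The expected squared modulus of the Fourier transform of the product is the convolution of $\nu$ with $|\hat w_T|^2$, up to reflection.

If $b>0$, then (3) gives $1/s(\omega+\omega')\le(1+\varepsilon)|\omega|^b/c+C_\varepsilon(1+\omega'^2)$ for every $\varepsilon>0$. If $b=0$, then $1/s\le1/c$. Thus

$$\mathbf E\|\nabla h(X)\|_T^2\le(T+2)\int\Big(\frac{1+\varepsilon}c|\omega|^b+C_\varepsilon\mathbf 1_{\{b>0\}}\Big)\nu(d\omega).\tag{14}$$

The mass of $\nu$ is $\mathbf E|\nabla h(X_0)|^2$, and its second moment is $\mathbf E|\nabla^2h(X_0)V_0|^2$. This gives the bound $CT|\lambda|^4$.

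Put $n=|\lambda|$, and let $\nu_n$ be the image of $n^{-2}\nu$ under $\omega\mapsto\omega/n$. By (12), $n(X_{t/n}-X_0)-tV_0\to0$ in $L^1$, uniformly in $f$. Since $V_0$ is standard normal and independent of $X_0$,

$$\int e^{it\omega}\nu_n(d\omega)=e^{-t^2/2}\int a^2f+o(1),\qquad\int\omega^2\nu_n(d\omega)=\int a^2f+o(1).$$

Along any sequence on which $\int a^2f$ converges, the measures $\nu_n$ therefore converge weakly, together with their second moments. As $b\le2$, we obtain $\int|\omega|^b\nu_n(d\omega)=\mu_b\int a^2f+o(1)$. Together with (14), this proves (13). □

Let $\tau\ge0$ and fix $\varepsilon\in(0,1/4)$. Take a centred isotropic Gaussian density $f_0$ whose variance is so large that $\|\nabla^Jf_0\|_2\le\varepsilon\sqrt R$. Choose $\chi\in C_c^\infty$ with $0\le\chi\le1$, and a real Schwartz function $\psi$ with compactly supported Fourier transform, such that

$$\|\psi\|_2=1,\qquad\int\chi\psi\sqrt{f_0}\,dx\ge1-\varepsilon .$$

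Put $\varrho=\chi/\sqrt{f_0}$. Define an annulus $\mathcal A$ and a function $y$ on it by

$$\begin{aligned}&\mathcal A=\{\varepsilon\alpha\le|\lambda|\le(1-\varepsilon)\alpha\},&&y(\lambda)=(1-3\varepsilon)^2\big((\alpha/|\lambda|)^k-1\big)&&\text{if }\tau>0,\\&\mathcal A=\{\alpha^\varepsilon\le|\lambda|\le\alpha^{1-\varepsilon}\},&&y(\lambda)=1/\varepsilon&&\text{if }\tau=0.\end{aligned}$$

Let $G$ be the centred stationary Gaussian field on $\mathbb R^d$ with covariance $(2\pi)^{-d}\int e^{i\lambda\cdot x}\Lambda(\lambda)\,d\lambda$, where

$$\Lambda(\lambda)=\sigma^2T^{-1}|\lambda|^{-2-b}y(\lambda)\mathbf 1_{\mathcal A}(\lambda).$$

Our prior is the law of the random density $f_G=f_0e^{\varrho G}/\int f_0e^{\varrho G}$.

**LEMMA 3.** *There are $L=L(\varepsilon)$ and events $\Omega_T$ on which $f_G\in\Sigma_L$ and $f_G/f_0\to1$ uniformly, such that the probability of $\Omega_T^c$ decreases faster than any power of $T$.*

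*Proof.* Put $v_i^2=\mathbf E|\nabla^iG(x)|^2=(2\pi)^{-d}\int|\lambda|^{2i}\Lambda$. Then $v_{i+1}\le\alpha v_i$. Cover the support of $\chi$ by $C\alpha^d$ cubes of side $1/\alpha$ and apply Sobolev's inequality on each cube. For every $q>d$ this gives

$$\mathbf E\sup_{\mathrm{supp}\,\chi}|\nabla^iG|^q\le C_q\alpha^dv_i^q .$$

Hence, for any fixed $\delta>0$ and outside an event of negligible probability, $|\nabla^iG|\le\alpha^\delta v_i$ on $\mathrm{supp}\,\chi$ for all $i\le J$.

If $\tau=0$, then $v_i\le v_J\le C\alpha^{-k\varepsilon}$. With $\delta<k\varepsilon$ we get $\varrho G\to0$ in $C^J$, which gives (4) and (6).

If $\tau>0$, then $v_i\le C\alpha^{i-J}$, and by (7)

$$v_J^2\le(1-3\varepsilon)^2\frac{A_d\sigma^2\alpha^{2k+\tau}}T\int_0^1u^{\tau-1}(u^k-u^{2k})\,du=(1-3\varepsilon)^2R.$$

Take $\delta=1/4$. Then $\varrho G\to0$ in $C^2$. The Hölder seminorm of order $1/2$ of its Hessian is $O(\alpha^{11/4-J})$, which tends to zero. This gives (4). By Leibniz's formula,

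$$\nabla^Jf_G=\frac{f_G}{f_0}\Big(\nabla^Jf_0+\chi\sqrt{f_0}\,\nabla^JG\Big)+o(1)\quad\text{in }L^2 .$$

Indeed, every other term is supported in $\mathrm{supp}\,\chi$ and contains either one factor $\nabla^iG$ with $i<J$, or several such factors whose orders add up to at most $J$.

The norm $\|\chi\sqrt{f_0}\,\nabla^JG\|_2$ has mean at most $v_J$. It is a Lipschitz function of the white noise which generates $G$, with squared Lipschitz constant at most $\|f_0\|_\infty\sup|\lambda|^{2J}\Lambda\le C\alpha^{-d}$. By Gaussian concentration it exceeds $v_J+\varepsilon\sqrt R$ with probability at most $e^{-\alpha^d/C}$. Outside this event $\|\nabla^Jf_G\|_2\le(1-\varepsilon)\sqrt R+o(1)$, which gives (6).

In both cases (5) follows from the Gaussian Poincaré inequality, because $f_G/f_0\to1$ uniformly. □

We can now complete the proof of the theorem. Given $\vartheta_T$, project its Fourier transform at $\lambda$ onto the tensor $(-i\lambda)^{\otimes l}$, and project the resulting coefficient onto the unit disc. This produces an estimator $\bar\varphi(\lambda)$ with $|\bar\varphi|\le1$ and

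$$\|\vartheta_T-\nabla^lf\|_2^2\ge(2\pi)^{-d}\int|\lambda|^{2l}|\bar\varphi-\varphi_f|^2\,d\lambda .$$

Let $\mathcal A'$ be the set of $\lambda\in\mathcal A$ for which $\lambda+\mathrm{supp}\,\hat\psi\subset\mathcal A$. For $\lambda\in\mathcal A'$, the real and imaginary parts of $\psi(x)e^{-i\lambda\cdot x}$ belong to the Cameron–Martin space of $G$. Their squared norms add up to

$$I_0(\lambda)=(2\pi)^{-d}\int\frac{|\hat\psi(\lambda'-\lambda)|^2}{\Lambda(\lambda')}\,d\lambda'=\frac{1+o(1)}{\Lambda(\lambda)} .$$

A shift of $G$ in these directions changes $\log f_G$, up to normalization, in the directions $\mathrm{Re}\,h$ and $\mathrm{Im}\,h$, where $h=\varrho\psi e^{-i\lambda\cdot x}$.

The van Trees inequality [10] states that the Bayes quadratic risk for a function $\phi$ of a scalar parameter is at least $(\mathbb E\phi')^2/(\mathbb EI+I_{\rm prior})$. Here $I$ and $I_{\rm prior}$ are the Fisher informations of the model and of the prior, and $\mathbb E$ is the joint expectation. Being a Cauchy–Schwarz inequality, it remains true after averaging over the independent remaining part of $G$.

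Apply it to $\mathrm{Re}\,\varphi_{f_G}(\lambda)$ in the first direction and to $\mathrm{Im}\,\varphi_{f_G}(\lambda)$ in the second. Adding the two bounds and using $a_1^2/b_1+a_2^2/b_2\ge(a_1-a_2)^2/(b_1+b_2)$, we get

$$\mathbb E|\bar\varphi(\lambda)-\varphi_{f_G}(\lambda)|^2\ge\frac{\Big(\mathrm{Re}\,\mathbb E\big[\int\varrho\psi f_G-\varphi_{f_G}(\lambda)\int hf_G\big]\Big)^2}{\mathbb EI_{f_G}(h)+I_0(\lambda)} .$$

On $\Omega_T$ we have $\varphi_{f_G}(\lambda)\to0$, $\int\varrho\psi f_G\ge1-\varepsilon+o(1)$ and $\int\varrho^2\psi^2f_G\le1+o(1)$. On $\Omega_T^c$ the expression in square brackets is bounded, and $I_{f_G}(h)\le CT|\lambda|^4$. Lemmas 2 and 3 therefore give, uniformly in $\lambda\in\mathcal A'$,

$$\mathbb E|\bar\varphi(\lambda)-\varphi_{f_G}(\lambda)|^2\ge\big((1-\varepsilon)^2+o(1)\big)\frac{\sigma^2}{T|\lambda|^{2+b}}\,\frac{y(\lambda)}{1+y(\lambda)} .$$

Since $|\bar\varphi-\varphi_{f_G}|\le2$, the event $\Omega_T^c$ contributes a negligible amount to the Bayes risk on $\mathcal A'$. Hence

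$$\sup_{F\in\Sigma_L}R_T(\vartheta_T,F)\ge\big((1-\varepsilon)^2+o(1)\big)\frac{\sigma^2}{(2\pi)^dT}\int_{\mathcal A'}|\lambda|^{\tau-d}\frac{y}{1+y}\,d\lambda .$$

Divide by $r_T$, and let first $T\to\infty$ and then $\varepsilon\to0$. For $\tau>0$ the right-hand side tends to one, because

$$\frac{A_d\sigma^2\alpha^\tau}T\int_0^1u^{\tau-1}(1-u^k)\,du=\frac{2k+\tau}\tau R\alpha^{-2k}=r_T .$$

For $\tau=0$ it tends to one because $A_d\sigma^2T^{-1}\log\alpha=r_T$.

Finally, let $\tau<0$. The density $f_0$ and its translate by a vector of length $T^{-1/2}$ belong to $\Sigma_L$ for large $L$. Their forces differ by a constant of order $T^{-1/2}$, and $\|1\|_T^2\le CT$. By the Cameron–Martin formula, the Kullback–Leibler divergence between the two laws of $X^T$ is bounded. The squared distance between the two values of $\nabla^lf$ is at least $1/(CT)$. The two-point argument completes the proof of Theorem 1. □

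## 3. Efficiency of a Velocity-weighted Kernel-type Estimator

For $\lambda\ne0$ put $\theta=\lambda/|\lambda|$ and

$$\varphi_T(\lambda)=\frac1{T\mu_{b+2}}\int_0^Te^{i\lambda\cdot Y_t}\,|\theta\cdot\dot Y_t|^{b+2}\,dt .$$

Our estimator is

$$\vartheta_T^*(x)=\nabla^l\frac1{(2\pi)^d}\int e^{-i\lambda\cdot x}\Big(1-\frac{|\lambda|^k}{\alpha^k}\Big)_+\varphi_T(\lambda)\,d\lambda .\tag{15}$$

For $d=1$ it takes the form

$$\vartheta_T^*(x)=\frac1{T\mu_{b+2}}\int_0^TK_T^{(l)}(x-Y_t)\,|\dot Y_t|^{b+2}\,dt,\qquad K_T(x)=\frac\alpha\pi\int_0^1(1-u^k)\cos(\alpha ux)\,du .$$

**THEOREM 2.** *Assume* (2) *and* (3), *and let $k\ge2$. If $\tau\ge0$, then for every $L$*

$$\limsup_{T\to\infty}\sup_{F\in\Sigma_L}r_T^{-1}R_T(\vartheta_T^*,F)\le1 .$$

*If $\tau<0$, this upper limit is finite.*

*Proof.* The velocity $V_t$ is standard normal and independent of $X_t$. Therefore $\mathbf E_F\varphi_T=\varphi_f$, and Parseval's identity together with (6) gives

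$$R_T(\vartheta_T^*,F)\le R\alpha^{-2k}+(2\pi)^{-d}\int|\lambda|^{2l}\Big(1-\frac{|\lambda|^k}{\alpha^k}\Big)_+^2\mathbf{Var}_F\,\varphi_T(\lambda)\,d\lambda .\tag{16}$$

To bound the variance we work with the approximating systems (9) of Lemma 1, with constants that do not depend on the approximation. For fixed $\lambda$ and $T$ the variance passes to the limit, because the velocities have Gaussian marginals. Let $P_t$ be the semigroup with generator (10).

**LEMMA 4.** *For all $w\in L^2(\pi)$ with mean zero, $\|P_tw\|\le Ce^{-t/C}\|w\|$. The constant depends only on $L$, $\gamma$, $\kappa$ and $r_0$.*

*Proof.* We may assume that the initial function is smooth, bounded and has bounded derivatives. Then the same is true at every time $t$, which justifies the differentiations below. Write $w$ for the solution at time $t$, and $E=\mathcal E(w)^{1/2}$.

Suppose first that $\gamma=0$, so that $\kappa>0$. Put

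$$w_0=\frac1\kappa\sum_j\frac{g_j}{r_j}\nabla_jw,\qquad w_1=\nabla_vw,\qquad w_2=\nabla_xw,\qquad B=\sum_jg_j\nabla_jw .$$

By the Cauchy–Schwarz inequality, $\|B\|+\|w_0\|\le CE$. Differentiation of $\partial_tw=\mathcal Lw$ gives

$$(\partial_t-\mathcal L)w_0=w_1-B/\kappa,\qquad(\partial_t-\mathcal L)w_1=w_2-B,\qquad(\partial_t-\mathcal L)w_2=\nabla S\,w_1 .$$

The quadratic form

$$Q(y_0,y_1,y_2)=10^5|y_0|^2+10|y_1|^2+|y_2|^2-600\,y_0\cdot y_1-6\,y_1\cdot y_2$$

is positive definite. For a constant $A>0$ consider

$$\Phi(t)=A\|w\|^2+\int Q\big(t^{1/2}w_0,t^{3/2}w_1,t^{5/2}w_2\big)\,d\pi .$$

The contribution of $\mathcal L$ to the derivative of the integral is $-2$ times the same form, with $\mathcal E$ in place of the scalar product of $L^2(\pi)$. It is therefore nonpositive. Put $x_1=t\|w_1\|$ and $x_2=t^2\|w_2\|$. Collecting the remaining terms, we obtain for $t\le1$

$$\Phi'\le-2AE^2-570x_1^2-x_2^2+44x_1x_2+Ct^2(x_1^2+x_2^2)+CE(E+x_1+x_2).$$

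Since $44^2<4\cdot570$, we can choose $t_0$ and $A$ so that $\Phi'\le-(E^2+x_1^2+x_2^2)/C$ on $[0,t_0]$.

The Poincaré inequality for the product measure $\pi$ gives $\|w\|^2\le C(E^2+\|w_1\|^2+\|w_2\|^2)$. Hence $\Phi'\le-t^4\|w\|^2/C$. Now $\Phi\ge A\|w\|^2$, with equality at $t=0$, and $\|w\|$ is nonincreasing. It follows that $P_{t_0}$ is a strict contraction on functions with mean zero, which proves the claim.

If $\gamma>0$, omit the terms of $Q$ containing $y_0$. The equation for $w_1$ acquires the term $-\gamma w_1$. But now $\|w_1\|\le CE$, so that

$$\Phi'\le-2AE^2-x_2^2+CE(E+x_2),$$

and the same conclusion follows. □

**LEMMA 5.** *Uniformly in $F\in\Sigma_L$ and $T\ge1$, we have $T\,\mathbf{Var}_F\,\varphi_T(\lambda)\le C$ and, as $|\lambda|\to\infty$,*

$$\big(T\,\mathbf{Var}_F\,\varphi_T(\lambda)\big)^{1/2}\le\frac{\sigma+o(1)}{|\lambda|^{1+b/2}}+\frac C{|\lambda|\sqrt T}.\tag{17}$$

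*Proof.* For a function $\Phi(x,v,z)$ define the seminorm

$$[\Phi]=\Big(T^{-1}\,\mathbf{Var}\int_0^T\Phi(X_t,V_t,z_t)\,dt\Big)^{1/2}.$$

We use three inequalities:

$$[\Phi]\le C\|\Phi\|,\tag{18}$$

$$\Big[\sum_j(z_j\cdot\Phi_j-\nabla_j\cdot\Phi_j)\Big]^2\le2\sum_jr_j^{-1}\|\Phi_j\|^2,\tag{19}$$

$$[\mathcal Lw]\le\big(2\mathcal E(w)\big)^{1/2}+2T^{-1/2}\|w\| .\tag{20}$$

The first follows from Lemma 4, and it already gives $T\,\mathbf{Var}_F\,\varphi_T\le C$. The third follows from Itô's formula.

The second is a bound of Kipnis–Varadhan type [12]. By density it suffices to prove it for smooth compactly supported $\Phi_j$. Let $\Phi$ be the function on its left-hand side, $D^2=\sum_jr_j^{-1}\|\Phi_j\|^2$, and $w_t=\int_0^tP_u\Phi\,du$. Gaussian integration by parts gives $|\langle\Phi,w_t\rangle|\le D\,\mathcal E(w_t)^{1/2}$. The equation $\partial_tw_t=\mathcal Lw_t+\Phi$ gives

$$\int_0^T\mathcal E(w_t)\,dt\le I:=\int_0^T\mathrm{Re}\langle\Phi,w_t\rangle\,dt .$$

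Thus $I\le D(TI)^{1/2}$, and $[\Phi]^2=2I/T\le2D^2$.

Regard $\lambda$ as a vector in $\mathbb R^N$, and put

$$n=|\lambda|,\quad e=e^{i\lambda\cdot x},\quad p=\theta\cdot v,\quad a=\theta\cdot(S+\zeta),\quad u(p)=|p|^b,\quad U(p)=\frac{p|p|^b}{b+1}.$$

Under $\pi$ the variable $p$ is standard normal and independent of $(x,z)$. Since $\mu_{b+2}=(b+1)\mu_b$, the left-hand side of (17) equals $[epU]/\mu_b$. We shall repeatedly use

$$\mathcal L(ew)=e\,(inp\,w+\mathcal Lw),\qquad\mathcal E(ew)=\mathcal E(w).\tag{21}$$

If $b>0$, then $\gamma=0$, and the time derivative of $eU$ along the path is $in\,epU+eua$. Hence

$$n[epU]\le[eua]+CT^{-1/2},\qquad b>0.\tag{22}$$

*The case $0<b<2$.* Choose $\beta$ such that $b/(2b+1)<\beta<\min(b,1/2)$. Then choose $\rho\in(b/2,\min(b,1))$ such that

$$\beta(1+2\rho-2b)<2\rho-b .\tag{23}$$

This is possible because (23) holds at $\rho=\min(b,1)$.

Let $\chi$ now be a smooth function with values in $[0,1]$ which vanishes on $[-1,1]$ and equals one outside $[-2,2]$. Put $\eta=n^{-\beta}$ and $u_\eta(p)=u(p)\chi(p/\eta)$. We split $eua$ into three parts.

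The first part comes from small velocities. By (18) and (19),

$$[e(u-u_\eta)a]\le C\eta^{b+1/2}=o(n^{-b/2}).\tag{24}$$

The second part is $eu_\eta\,\theta\cdot S$. Take $w=(\theta\cdot S)\,u_\eta/p$. Then $\mathcal E(w)=0$ and $\mathcal Lw=v\cdot\nabla_xw+a\,\partial_pw$. The derivative of $u_\eta/p$ is bounded by $C\eta^{b-2}$. Therefore (18)–(21) give

$$[eu_\eta\,\theta\cdot S]\le Cn^{-1}\eta^{b-2}=Cn^{-b/2}(n\eta^2)^{b/2-1}=o(n^{-b/2}).\tag{25}$$

The third part, $eu_\eta\,\theta\cdot\zeta$, is the main one. Put

$$h_j(p)=\frac{u_\eta(p)}{r_j-inp},\qquad w=\sum_jg_jh_j(p)\,\theta\cdot z_j,\qquad H=\sum_jg_j^2h_j .$$

By (10) and (21),

$$\mathcal L(ew)=-eu_\eta\,\theta\cdot\zeta-epH+ea\,\partial_pw,\qquad2\mathcal E(w)=\mathbf E\big(u_\eta(p)^2s(np)\big).$$

The function $e\,(\theta\cdot\zeta)\,\partial_pw-eH'$ has the form required in (19), with $\Phi_j=g_j\theta\,e\,\partial_pw$. Consequently,

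$$[eu_\eta\,\theta\cdot\zeta]\le\big(\mathbf E|p|^{2b}s(np)\big)^{1/2}+2T^{-1/2}\|w\|+C\big(\|\partial_pw\|+\|H'\|+\|pH\|\big).\tag{26}$$

It remains to bound the last terms. By (3), $m([r,2r])\le Cr^{1-b}$, so that $\int r^{\rho-1}m(dr)<\infty$. By (11), the same bound holds uniformly for the approximating measures. Since $|r-i\omega|\ge r^{1-\rho}|\omega|^\rho$, we have for $|\omega|\ge1$

$$\sum_j\frac{g_j^2}{|r_j-i\omega|}\le C|\omega|^{-\rho},\qquad\sum_j\frac{g_j^2}{|r_j-i\omega|^2}\le C|\omega|^{-1-\rho}\le C|\omega|^{-2\rho}.$$

The functions $h_j$ vanish for $|p|\le\eta$, and $|h_j'|\le C|p|^{b-1}/|r_j-inp|$. Hence $\|w\|\le C$ and

$$\begin{aligned}\|\partial_pw\|^2+\|H'\|^2+\|pH\|^2&\le Cn^{-2\rho}\,\mathbf E\Big((1+p^4)|p|^{2b-2\rho-2}\mathbf 1_{\{|p|\ge\eta\}}\Big)\\&\le Cn^{-2\rho}\big(1+\eta^{2b-2\rho-1}\big)\log n .\end{aligned}$$

This is $o(n^{-b})$ by (23) and the inequality $2\rho>b$.

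Combine (22) and (24)–(26), and pass to the limit in Lemma 1. By (3) and dominated convergence, $\mathbf E|p|^{2b}s(np)\sim c\mu_bn^{-b}$. Since $\sqrt{c\mu_b}/\mu_b=\sigma$, we obtain (17).

*The cases $b=0$ and $b=2$.* Here the remainders have the same size as the main term, and we must use their oscillation. Fix $r_*>0$. Put $\zeta_1=\sum_jr_jg_jz_j$, and let $\zeta^*,\zeta_1^*$ be the parts of $\zeta,\zeta_1$ with $r_j\le r_*$.

Let $\Pi$ be a polynomial of fixed degree in $v,S,\zeta^*,\zeta_1^*$ whose coefficients are functions of $x$ with uniformly bounded $C^1$ norms. We claim that

$$[e\Pi]\to0\quad\text{uniformly as }n\to\infty .\tag{27}$$

Fix $\eta>0$ and put $w=\Pi\chi(p/\eta)/p$. The quantities $\|w\|$, $\|\nabla_vw\|$, $\mathcal E(w)$ and $\|\mathcal Lw-(\zeta-\zeta^*)\cdot\nabla_vw\|$ are uniformly bounded. The term $e\,(\zeta-\zeta^*)\cdot\nabla_vw$ is controlled by (19), since $w$ does not depend on the $z_j$ with $r_j>r_*$. Thus (18)–(21) give

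$$[e\Pi]\le C\|\Pi\mathbf 1_{\{|p|\le2\eta\}}\|+C_\eta/n\le C\eta^{1/4}+C_\eta/n,$$

which proves (27).

For $b=0$ we have $U=p$, $2\mathcal E(p)=2\gamma=c$, and

$$\mathcal L(ep)=in\,ep^2+e(a-\gamma p).$$

By (19) and (11), the replacement of $\zeta$ by $\zeta^*$ changes $[e(a-\gamma p)]$ by at most $\big(2\int_{r>r_*}r^{-1}m(dr)\big)^{1/2}$. This is small for large $r_*$. Hence (27) and (20) give $n[ep^2]\le\sqrt c+o(1)+CT^{-1/2}$, which is (17).

For $b=2$, monotone convergence in (3) shows that $2\int r\,m(dr)=c$. Therefore $2\mathcal E(pa)=2\sum_jr_jg_j^2\le c$, and

$$\mathcal L(epa)=in\,ep^2a+e\Big(a^2+p\,\theta\cdot\nabla S\,v-p\,\theta\cdot\zeta_1-p^2\sum_jg_j^2\Big).$$

In the last term replace $\zeta,\zeta_1$ by $\zeta^*,\zeta_1^*$, and replace $\nabla S$ by its mollification at a fixed scale $\delta$. By (18), (19), (11) and (4), its seminorm changes by at most

$$C\Big(\int_{r>r_*}r\,m(dr)\Big)^{1/2}+C\delta^{1/2}.$$

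After these replacements (27) applies. Thus $n[ep^2a]\le\sqrt c+o(1)+CT^{-1/2}$. Together with (22) and $\mu_2=1$, this gives (17). □

We return to (16). Since $k\ge2$, we have $\alpha^b/T\to0$. The second term of (17) is therefore negligible compared with the first for $|\lambda|\le\alpha$.

If $\tau>0$, the right-hand side of (16) is at most

$$R\alpha^{-2k}+(1+o(1))\frac{A_d\sigma^2\alpha^\tau}T\int_0^1u^{\tau-1}(1-u^k)^2\,du .$$

The integral equals $2k^2/\big(\tau(k+\tau)(2k+\tau)\big)$. By (7), the sum is $(1+2k/\tau+o(1))R\alpha^{-2k}\sim r_T$.

If $\tau=0$, the bound is $R/T+(1+o(1))A_d\sigma^2T^{-1}\log\alpha\sim r_T$. If $\tau<0$, the function $|\lambda|^{\tau-d}$ is integrable at infinity, and the bound is $C/T$. Theorem 2 is proved. □

## 4. Inefficiency of Ordinary Kernel Estimators

By an ordinary kernel estimator we mean

$$\vartheta_{K,T}(x)=\frac1T\int_0^TK(x-Y_t)\,dt,$$

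where $K$ is any nonrandom square integrable kernel, which may depend on $T$.

**THEOREM 3.** *Assume* (2) *and* (3), *let $k\ge2$, $k+l\ge3$, and let $L$ be sufficiently large. Then*

$$\liminf_{T\to\infty}\ T^{2k/(2k+2l+d-1)}\inf_K\sup_{F\in\Sigma_L}R_T(\vartheta_{K,T},F)>0 .$$

*If $2l+d>1$, the maximal risk of every ordinary kernel estimator therefore exceeds $r_T$ by a positive power of $T$.*

*Proof.* As in Section 2, we take $N=d$ and project the Fourier transform of $K$ onto $(-i\lambda)^{\otimes l}$. Denote the coefficient by $q(\lambda)$, and put $\tilde\varphi_T(\lambda)=T^{-1}\int_0^Te^{i\lambda\cdot Y_t}dt$. Then

$$R_T(\vartheta_{K,T},f)\ge(2\pi)^{-d}\int|\lambda|^{2l}\Big(|q|^2\,\mathbf{Var}_f\,\tilde\varphi_T+|1-q|^2|\varphi_f|^2\Big)d\lambda .\tag{28}$$

For the variance term take the Gaussian density $f_0$ of Section 2. Equation (1) is then linear, and the coordinates of $Y$ are independent Gaussian processes with a common covariance $\Gamma(t)$. This covariance is integrable by Lemmas 1 and 4. Also $\Gamma(0)-\Gamma(t)\le t^2/2$, because the velocity has variance one. With $n=|\lambda|$,

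$$\mathbf{Cov}\big(e^{i\lambda\cdot Y_t},e^{i\lambda\cdot Y_0}\big)=e^{-n^2\Gamma(0)}\big(e^{n^2\Gamma(t)}-1\big).$$

For large $n$ this is at least $1/2$ when $|t|\le1/n$. For all $t$ it is at least $-n^2e^{-n^2\Gamma(0)}|\Gamma(t)|$. Hence $\mathbf{Var}_{f_0}\tilde\varphi_T(\lambda)\ge1/(CT|\lambda|)$ for large $|\lambda|$.

For the bias term take the densities proportional to

$$f_0(x)\big(1+\delta|\lambda'|^{-J}\cos(\lambda'\cdot x)\big),\qquad|\lambda'|\ge1 .$$

Since $J\ge3$, they belong to $\Sigma_L$ when $\delta>0$ is small. Their Fourier transforms are at least $|\lambda'|^{-J}/C$ on the unit ball centred at $\lambda'$.

Let $\mathcal R$ denote the maximal risk, and let $\mathcal B=\{n\le|\lambda|\le2n\}$ with $n$ large. Use (28) at $f_0$, and then average it over the perturbed densities with $n-1\le|\lambda'|\le2n+1$. This gives

$$C\mathcal R\ge\frac{n^{2l-1}}T\int_{\mathcal B}|q|^2d\lambda+n^{-2k-d}\int_{\mathcal B}|1-q|^2d\lambda .$$

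For $n=T^{1/(2k+2l+d-1)}$ the two coefficients are equal. Since $|q|^2+|1-q|^2\ge1/2$, we get $C\mathcal R\ge n^{-2k}$. The last assertion follows because $2l+d-1>\max(\tau,0)$. □

## 5. Processes with Smooth Paths

The gain from weighting does not depend on the particular form of (1). The next result needs only a Maxwellian velocity, smooth paths and mixing.

**THEOREM 4.** *Let $j$ be an integer with $2j>2l+d$, and let $Y$ be a stationary process in $\mathbb R^d$ with $C^{j+1}$ paths and marginal density $f$. Suppose that:*

1. *$\dot Y_0$ is standard normal and independent of $Y_0$;*
2. *the derivatives $Y_0^{(2)},\dots,Y_0^{(j+1)}$ have finite moments of order $2j$;*
3. *the maximal correlation between $(Y_0,\dots,Y_0^{(j+1)})$ and $(Y_t,\dots,Y_t^{(j+1)})$ is integrable in $t$.*

*Then $\nabla^lf\in L^2$, and it has an unbiased estimator whose risk is at most $C/T$.*

*Proof.* Take $w\in C_c^\infty(0,1)$ with integral one. Put $w_T(t)=T^{-1}w(t/T)$, $p_t=\theta\cdot\dot Y_t$, and

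$$\varphi_T(\lambda)=\mu_{2j}^{-1}\int e^{i\lambda\cdot Y_t}p_t^{2j}w_T(t)\,dt .$$

By the first assumption, $\mathbf E\varphi_T=\varphi_f$. For a compactly supported function $\Phi$ of time such that $\Phi/p$ is continuously differentiable,

$$\int e^{i\lambda\cdot Y}\Phi\,dt=\frac i{|\lambda|}\int e^{i\lambda\cdot Y}(\Phi/p)'\,dt .$$

Starting from $\Phi=p^{2j}w_T$, each application of this formula lowers by at most two the power of $p$ which divides the integrand. We may therefore apply it $j$ times, and obtain

$$\varphi_T(\lambda)=\Big(\frac i{|\lambda|}\Big)^j\sum_{q=0}^j\int e^{i\lambda\cdot Y_t}\,\Pi_q\big(p_t,\dots,p_t^{(j)}\big)\,w_T^{(q)}(t)\,dt,$$

where the $\Pi_q$ are homogeneous polynomials of degree $j$. They are square integrable by the first two assumptions, so $|\varphi_f(\lambda)|\le C|\lambda|^{-j}$.

Since $\int(w_T^{(q)})^2\le C/T$, the third assumption gives

$$\mathbf{Var}\,\varphi_T(\lambda)\le CT^{-1}\min(1,|\lambda|^{-2j}).$$

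Here we use the definition of $\varphi_T$ for $|\lambda|\le1$. As $2j>2l+d$, the inverse Fourier transform of $(-i\lambda)^{\otimes l}\varphi_T(\lambda)$ is the required estimator. □

## 6. Remarks

1. For $b=0$ and $d=l=1$, integration by parts turns (15), up to boundary terms, into $T^{-1}\int_0^TK_T(x-Y_t)\,d\dot Y_t$. This is the inertial counterpart of the estimator of [6]. It is also close to the method of Darve and Pohorille [7], who compute free energies by averaging accelerations. When in addition $m=0$ and $N=d$, the rate for $l=1$ is the familiar rate of drift estimation [9, 13]. For $b>0$ the minimax risk is of smaller order.

2. The quantity $r_T$ depends neither on $N$ nor on any feature of the friction other than $b$ and $c$. In the minimax sense of Theorems 1 and 2, nothing is gained for $\tau\ge0$ by observing the hidden coordinates or by knowing the rest of the memory kernel.

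3. Several cases are not covered. The condition $r_0>0$ allows a power singularity of $M$ at zero, but excludes a power tail at infinity. For $\tau<0$ we have found the order of the minimax risk but not its constant. The estimator (15) uses $k$ and $R$, and it requires a continuous record.
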